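# On the Number of Marked Packets Needed for Max-Min Fair Rate Control on Long Routes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In max-min fair rate control, a source must learn the smallest of the control parameters on its route. Abraham and Kumar proposed conveying this minimum by marking one bit with a probability that is exponentially small in the parameter. We determine how far any memoryless marking scheme can improve on their proposal. The parameters take $N$ values and stay fixed during the measurement, routes have at most $h$ links, and each link randomly rewrites a $q$-valued header field according to its own parameter only. We prove that, for fixed $N$ and $q$ and as $h\to\infty$, a source that does not know its route needs $h^{(N-q)/d-o(1)}$ packets, where $d\le q(q-1)$ is the number of permitted changes of the field. If links may only increase the field, then exactly $q+k\binom q2$ values can be resolved with $O(h^k)$ packets, for every integer $k\ge1$. If links may rewrite it freely, the number is $q+kq(q-1)$, less at most $\binom{q-1}2$. In particular, exponential marking has the optimal exponent for a bit that can only be set, and no field of fixed size removes the linear dependence of the exponent on $N$.

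## 1 Introduction

This paper concerns the feedback path of a distributed flow control algorithm. Each link $l$ of a network maintains a link control parameter (LCP) $\eta_l$, and each session sends at the smallest LCP on its route, or at its guaranteed rate if that is larger. Abraham and Kumar [1] showed that a simple stochastic approximation update of the LCPs leads to the max-min fair rates. In their analysis, control packets carry the smallest LCP to the source.

For the Internet, [1, Section 3] suggests a substitute for control packets. Link $l$ sets one header bit with probability $e^{-\alpha\eta_l}$. For large $\alpha$, the fraction of marked packets reveals $\min_l\eta_l$. However, a large $\alpha$ makes marks very rare. We ask whether a better rule, or a few more bits, would avoid this cost. We retain the following features of the proposal.

- Marking is memoryless: a link treats successive packets independently and keeps no per-session state.
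- Marking is local: it depends only on the link's LCP and on the header field. It does not depend on the link's position in the route.
- The field is small: its size does not grow with the required accuracy or the route length.

Estimation of the *sum* of link prices from marks is well studied; see REM [5], Adler, Cai, Shapiro and Towsley [3], and Thommes and Coates [15]. For the bottleneck value, Ryu and Chong [14] and Andrew, Hanly, Chan and Cui [4] give efficient schemes that coordinate the links through a packet identifier. Diana and Lochin [7] use a counter in the header, and PINT [6] uses hashes of packet identifiers. In our model, everything that a link reads counts as part of the field. Our lower bound thus shows that extra information of some such kind is necessary.

The closest lower bounds known to us are those of Adler [2] for IP traceback, where an entire path must be recovered, and Rabin's packing argument for probabilistic automata [13]. Both count the answers that must be distinguished. A minimum has only $N$ possible values, so such a count gives $\Omega(N^{1/d})$ packets. We prove the bound $h^{(N-q)/d-o(1)}$, for fixed $N$ and $q$ and long routes. With a construction, this gives the following numbers of LCP values that can be resolved with $O(h^k)$ packets, for integer $k\ge1$.

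| Header field | Values resolved |
|---|---|
| one bit, which can only be set | $k+2$ |
| one bit, which can be set or cleared | $2k+2$ |
| $q$ values, increases only | $q+k\binom q2$ |
| $q$ values, any change | between $q+kq(q-1)-\binom{q-1}2$ and $q+kq(q-1)$ |

Thus a $b$-bit field conveys about $2b+\log_2k$ bits of the minimum in $O(h^k)$ packets, and no more.

The lower bound for general $q$ is the main contribution. Its proof borrows three ideas: idempotents as a description of the time scales of a probabilistic automaton (see [9]), Mal'cev's positive identities in nilpotent groups [12], and differences of polynomial sequences in groups [10].

The paper is organised as follows. Section 1.1 gives the model. Section 2 reduces estimation to a property of matrix products, and Section 3 treats the proposal of [1]. Section 4 states the results and gives the construction. Section 5 proves the lower bound, and Section 6 contains some final remarks. The proofs of the auxiliary lemmas are in the Appendix.

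### 1.1 The Marking Model and Notation

LCPs take the values $0,\dots,N-1$ in a suitable unit. A link with LCP $\eta$ has *level* $N-\eta$, so the source seeks the largest level on its route. We use the following notation.

- $\{1,\dots,q\}$ is the set of values of the field, with $q\ge2$.
- $\mathcal P$ is the set of permitted changes $(a,b)$, $a\ne b$, and $d=|\mathcal P|\ge1$. We assume that $(a,b),(b,c)\in\mathcal P$ and $a\neq c$ imply $(a,c)\in\mathcal P$.
- Marking is *monotone* if $\mathcal P=\{(a,b):a<b\}$, and *unrestricted* if every change is permitted.
- $\mathcal A$ is the algebra of real $q\times q$ matrices whose off-diagonal entries vanish outside $\mathcal P$. Its subspace $\mathcal A_0=\{X\in\mathcal A:X\mathbf 1=0\}$ has dimension $d$.
- $\|X\|$ is the largest absolute row sum of $X$.
- A *word* $u$ is a finite sequence of levels. Its length is $|u|$, and its *level* is its largest letter. The empty word $\emptyset$ has level 0.

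A *marking rule* consists of stochastic matrices $M_1,\dots,M_N\in\mathcal A$, which may depend on $h$. A link of level $x$ changes the field from $a$ to $b$ with probability $M_x(a,b)$, independently over links and packets. A route is a word $u=x_1\cdots x_n$ with $1\le n\le h$, and its transition matrix is $M_u=M_{x_1}\cdots M_{x_n}$.

## 2 Estimation as Separation of Matrix Products

The source knows $h$ and the marking rule, but not its route or the route's length. It chooses the initial field of each packet and is told the final field. Its choices may be adaptive and randomised.

**Definition 2.1** *$T^*(N,h)$ is the least $T$ for which some marking rule and some source procedure using $T$ packets identify the level of every route with probability at least $2/3$.*

**Lemma 2.1** *If a procedure using $T$ packets succeeds with probability at least $2/3$ on each of two routes of different levels, then their transition matrices are at distance at least $2/(3T)$.*

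**Proof:** Let the distance be $\delta$, and run the procedure on both routes with the same random choices. While the histories agree, the next replies can be coupled so that they differ with probability at most $\delta/2$. The outputs must differ with probability at least $1/3$. Hence $T\delta/2\ge1/3$. □

## 3 Motivating the Lower Bound: Exponential Marking

Take $e^\alpha=4h$ in the proposal of [1]. If the smallest LCP is $i$, a packet is marked with probability at least $(4h)^{-i}$. If it exceeds $i$, the probability is at most a quarter of this. Testing $i=0,\dots,N-2$ therefore takes $O(h^{N-2})$ packets. An elementary argument shows that this is nearly optimal for a bit that can only be set.

**Proposition 3.1** *For monotone marking with $q=2$, and all $N,h\ge2$, the number $T=T^*(N,h)$ satisfies*
$$1+3T\ln(3T)\ge\binom{h+N-3}{N-2}.$$

**Proof:** Let $e^{-\sigma_x}$ be the probability that a link of level $x$ does not mark, and let $\sigma(u)$ be the sum of $\sigma_x$ along $u$. By Lemma 2.1, routes of different levels satisfy $|e^{-\sigma(u)}-e^{-\sigma(v)}|\ge1/(3T)$. Comparing $x^{h-1}$ with $x^{h-1}N$ gives $(h-1)\sigma_x\le\ln(3T)$ for $x<N$.

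There are $\binom{h+N-3}{N-2}$ multisets of at most $h-1$ letters from $\{2,\dots,N-1\}$, and their sums lie in $[0,\ln(3T)]$. Given two of them, cancel their common part and add the letter 1 to each. The resulting routes have different levels. Hence the two original sums differ by at least $1/(3T)$. □

For example, 32 rate values on routes of ten links require more than four million packets.

The proof depends on cancelling common letters. For general $q$, the matrices do not commute and may erase information, so cancellation is not valid. One can restore it by inserting words that complete the erasure. However, erasure can be slow and can occur on several time scales, so these words may use up most of the route. Section 5 shows that only $h^{o(1)}$ insertions are needed.

## 4 The Number of Packets for a General Header

### 4.1 Statement of the Results

**Theorem 4.1** *Fix $q$, $\mathcal P$ and $N\ge q$, and let $h\to\infty$.*

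*(i) $T^*(N,h)\ge h^{(N-q)/d-o(1)}$.*

*(ii) Let $k\ge1$ be an integer. Then $T^*(N,h)=O(h^k)$ if marking is monotone and $N\le q+kd$, or if marking is unrestricted and $N\le q+kd-\binom{q-1}2$.*

The table in Section 1 follows. For both monotone and unrestricted marking, the exponent of $h$ is within 2 of $N/d$.

In a network, the links could adapt their marking matrices to the traffic. The next result shows that no choice of equilibrium matrices avoids the bound.

**Corollary 4.1** *Fix $q$, $\mathcal P$, $N$ and $0<\theta<(N-q)/d$. For all large $h$ there is a network, with routes of at most $h$ links, zero minimum rates and a unique LCP vector, whose max-min fair rates lie in $\{1,\dots,N\}$ and which has the following property. Let each link mark with any fixed stochastic matrix in $\mathcal A$, chosen with full knowledge of the network. Let all sources run the same procedure, using at most $h^\theta$ packets and no knowledge of their routes. Then some source misestimates its fair rate by at least $1/2$ with probability greater than $1/3$.*

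### 4.2 A Marking Rule

**Proof of Theorem 4.1(ii):** It suffices to treat the largest allowed $N$. Put $p_i=(4h)^{-i}$, and assign the following actions to the levels, in increasing order.

1. Level 1 leaves the field unchanged.
2. For $i=k,k-1,\dots,2$ there is a class of $d$ levels, one for each $(a,b)\in\mathcal P$. Such a link *fires* with probability $p_i$. When it fires, it changes $a$ to $b$ and leaves other values alone.
3. Class 1 is similar, with probability $p_1$. It lists the pairs $a<b$ in order of decreasing $b-a$. In the unrestricted case, these are followed by $(2,1),(3,2),\dots,(q,q-1)$.
4. For $b=2,\dots,q$ there is a level that always replaces the field $c$ by $\max(c,b)$.

The number of levels is as stated. Note that no change in class 1 can be composed from changes listed earlier in that class.

Consider the level of class $i$ and pair $(a,b)$, and the event that a packet sent with $a$ returns with $b$. On a route of this level, the event has probability at least $p_i(1-hp_i)\ge3p_i/4$. On a route of lower level, it can occur in two ways.

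- A link of a class greater than $i$ fires. This has probability at most $hp_{i+1}=p_i/4$.
- The change is composed from two or more earlier changes of class $i$. This is impossible for $i=1$, and has probability at most $(hp_i)^2\le p_i/16$ for $i\ge2$.

For the level $b$ of step 4, consider the event that a packet sent with 1 returns with $b$. With probability at least $3/4$ no link fires. So the event has probability at least $3/4$ on a route of this level, and at most $1/4$ on a route of lower level.

By Chebyshev's inequality, $O(h^k)$ packets test each level against all lower levels with error probability at most $1/(3N)$. The source outputs the highest level whose test accepts, or 1 if none does. □

## 5 The Lower Bound

The main result of this section is the following statement about stochastic matrices.

**Theorem 5.1** *Fix $q$, $\mathcal P$, $N$ and $\theta>0$. Suppose that for infinitely many $h$ there is a marking rule such that*
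$$\|M_u-M_v\|\ge h^{-\theta}\tag{1}$$
*for all nonempty words $u,v$ of length at most $h$ and of different levels. Then $N\le q+d\theta$.*

The proof builds a large set of well separated products, one level at a time. Each level multiplies a normalised size of this set by about $h$, apart from a total loss of $h^{q-1}$ due to erasure.

Assume $N>q$, fix $0<\epsilon<1/(2N+1)$, and put
$$\rho=h^{-\theta-\epsilon},\qquad H=\lfloor h^{1-(2N+1)\epsilon}\rfloor .$$
We let $h\to\infty$ through values for which (1) holds. Constants depend only on $q,N,\theta,\epsilon$. A quantity is *small* if it is $O(h^{-c})$ for some constant $c>0$. We write $X\approx Y$ if $\|X-Y\|=O(h^{-C})$ for every $C$.

The exponent $c$ may decrease when a lemma is applied. This happens only boundedly often, because in the one step that is repeated unboundedly often, Lemma 5.4 restores a fixed exponent.

Eigenvalues are counted with multiplicity, and an eigenvalue is *large* if its modulus exceeds $1/2$. We use the standard fact that the eigenvalues of bounded $q\times q$ matrices $X,Y$ can be matched within $O(\|X-Y\|^{1/q})$.

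### 5.1 Separators

**Definition 5.1** *A nonempty word $F$ is a **separator** if there is an idempotent $\Pi_F\in\mathcal A$, with $\Pi_F\mathbf 1=\mathbf 1$, such that $M_F-\Pi_F$ is small and $M_F\approx\Pi_FM_F\Pi_F$. Its **rank** is that of $\Pi_F$. An **$F$-word** is either the empty word, or a word $w$ that begins and ends with $F$ and for which $M_w-\Pi_F$ is small. We write $[w]=\Pi_FM_w\Pi_F$.*

A separator of rank $r$ has exactly $r$ large eigenvalues, all at a small distance from 1. Any word containing it has at most $r$ large eigenvalues.

For nonempty $F$-words, $M_w\approx[w]$. For all $F$-words, $[ww']\approx[w][w']$. Inverses and logarithms of the matrices $[w]$ are taken in the algebra with unit $\Pi_F$.

**Lemma 5.1** *Let $M$ be stochastic, and let $\Pi$ be a bounded idempotent of rank $r$ with $M\approx\Pi M\Pi$. If $r$ eigenvalues of $M$ are at a small distance from 1, then $M-\Pi$ is small.*

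**Proof:** See the Appendix.

**Lemma 5.2** *Every nonempty word $u$ has a power $u^n$, with $1\le n\le h^\epsilon$, that is a separator. Its rank is at most the number of large eigenvalues of $M_u$.*

**Proof:** See the Appendix.

We call this word the *separator power* of $u$.

Suppose that a separator $F'$ contains a separator $F$, say $F'=vFv'$. Define the *transfer* from $F$ to $F'$ by
$$\Theta(w)=F'\,v\,F\,w\,F\,v'\,F'.$$
It adds at most $4|F'|$ letters. For an $F$-word $w$, the difference $M_{FwF}-M_F$ is small, so $\Theta(w)$ is an $F'$-word. Moreover,
$$[\Theta(w)]\approx\Phi[w]\Psi,\qquad\text{with }\Phi\Psi-\Pi_{F'}\text{ small},\tag{2}$$
where $\Phi=\Pi_{F'}M_{F'vF}\Pi_F$ and $\Psi=\Pi_FM_{Fv'F'}\Pi_{F'}$ are bounded. A composition of boundedly many transfers also has the form (2).

A set $Z$ of $F$-words is *spread* if $\|[z]-[z']\|\ge\rho$ for all distinct $z,z'\in Z$. Define
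$$\operatorname{vol}Z=|Z|\,\rho^{d_F},\qquad d_F=\dim\Pi_F\mathcal A_0\Pi_F\le d.$$
The matrices $[z]$ lie in a bounded part of an affine space of dimension $d_F$. Hence every spread set has volume $O(1)$.

**Lemma 5.3** *If $Z$ is a spread set of $F$-words, then $\Theta(Z)$ contains a spread set of $F'$-words of volume $\Omega(\operatorname{vol}Z)$.*

**Proof:** See the Appendix.

### 5.2 The Time Scales of Erasure

For $0\le r\le q$, consider the nonempty words of level at most $x$ whose matrices have at most $r$ large eigenvalues. Let $\tau_r(x)$ be the least length of such a word, or $H$ if there is none shorter than $H$. Then $\tau_q(x)=1$ and $\tau_0(x)=H$, and $\tau_r(x)$ is nonincreasing in both $r$ and $x$.

**Lemma 5.4** *Let $F$ be a separator of rank $r$. Let $w$ be a word of level at most $x$ that begins and ends with $F$, with*
$$|w|\le h^{-\epsilon}\tau_{r-1}(x),\qquad \|M_w-\Pi_F\|=o(1).$$
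*Then $\|M_w-\Pi_F\|=O(h^{-c})$, where $c>0$ depends only on $q$ and $\epsilon$.*

**Proof:** See the Appendix.

### 5.3 Removing Inverses

Cancellation produces relations that contain inverses. To apply (1), we must turn these into relations between routes.

A *group word* is a word in some symbols and their inverses. It is *positive* if it has no inverses. Its *exponent vector* lists the exponent sum of each symbol. Let $\Gamma_1\supset\Gamma_2\supset\cdots$ be the lower central series of the free group on the symbols.

**Lemma 5.5** *For every $D$ there is a $C$ such that the following hold whenever $L\ge2$ and there are $n\le L$ symbols.*

*(i) Every group word of length at most $L$ is congruent modulo $\Gamma_{D+1}$ to $P_1P_2^{-1}$, where $P_1,P_2$ are positive and have length at most $L^C$.*

*(ii) Let $R_1,\dots,R_n$ be group words of length at most $L$. Suppose that the matrix of their exponent vectors has an inverse with entries at most $L$ in modulus. Then some positive word of length at most $L^C$, containing every symbol, is congruent modulo $\Gamma_{D+1}$ to a product of at most $L^C$ factors $R_i^{\pm1}$.*

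**Proof:** See the Appendix.

### 5.4 Proving Theorem 5.1

The next lemma is the induction step.

**Lemma 5.6** *Let $2\le x\le N$. Let $E_0$ be a separator and $Z_0$ a spread set of $E_0$-words, all of level less than $x$ and length at most $Hh^{2(x-1)\epsilon}$. Then there are a separator $E$ and a spread set $Z$ of $E$-words, all of level at most $x$ and length at most $Hh^{2x\epsilon}$, such that*
$$\operatorname{vol}Z\ \ge\ h^{-5q\epsilon-o(1)}\prod_{r=1}^q\frac{\tau_{r-1}(x)}{\tau_r(x-1)}\ \operatorname{vol}Z_0.\tag{3}$$

**Proof:** The proof has four parts. Part 1 chooses separators for the ranges of lengths in which level $x$ erases no more than the lower levels do. Part 2 obtains from (1) an additive function that nearly vanishes on all short relations. Part 3 uses this function to construct independent words of level $x$. Part 4 counts their products.

**Part 1:** Call $r\in\{1,\dots,q\}$ *usable* if $\tau_{r-1}(x)\ge h^{5\epsilon}\tau_r(x-1)$. If no rank is usable, then $E=E_0$ and $Z=Z_0$ satisfy (3). Otherwise, let $r_1>\dots>r_J$ be the usable ranks, and put
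$$s_j=\tau_{r_j}(x-1),\qquad t_j=\tau_{r_j-1}(x).$$
Then $h^{5\epsilon}s_j\le t_j\le H$, and $t_j\le s_{j+1}$ by monotonicity.

Since $s_j<H$, some word attains $s_j$. Let $u_j$ be its separator power. Let $F_j$ be the separator power of $u_jF_{j-1}$, starting from $F_0=\emptyset$. By induction, $F_j$ has level less than $x$ and
$$|F_j|\le2h^{2\epsilon}s_j<t_j .$$
Its rank is at most $r_j$ because it contains $u_j$. Its rank is at least $r_j$ because it is shorter than $t_j$.

Let $E$ be the separator power of $E_0F_J$, and write $\Pi=\Pi_E$. Let $\Theta_j$ be the composition of the transfers $F_j\to F_{j+1}\to\dots\to F_J\to E$. By Lemma 5.3, transferring $Z_0$ from $E_0$ to $E$ gives a spread set $Z_1$ of volume $\Omega(\operatorname{vol}Z_0)$.

The word $E$, the members of $Z_1$, and the words $\Theta_j(w)$ with $|w|\le H$ all have length $O(Hh^{(2x-1)\epsilon})$. Any concatenation of $h^{o(1)}$ of them therefore has length at most $Hh^{2x\epsilon}\le h$.

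Call the empty word, the members of $Z_1$, and the words $\Theta_j(\emptyset)$ *low*. These are $E$-words of level less than $x$.

**Part 2:** Consider symbols that stand for $E$-words. The value $[R]$ of a group word $R$ is the corresponding product of the matrices $[w]^{\pm1}$. Call $R$ *null* if
$$\|[R][\ell]-[\ell']\|\le\rho\quad\text{for some low words }\ell,\ell'.$$
A real function $f$ on the symbols extends to group words through their exponent vectors.

*Claim.* Let $2\le L=h^{o(1)}$, and let $S$ be a set of at most $L$ symbols. Suppose that they stand for $E$-words $\Theta_j(w)$, with $|w|\le H$, whose values are within $O(h^{-c})$ of $\Pi$ for one constant $c>0$. Suppose that the largest level among them is $x$. Then there is a function $f:S\to\mathbb R$ with
$$\max_S|f|=1,\qquad |f(R)|\le1/L\ \text{ for every null }R\text{ of length at most }L.\tag{4}$$

To prove the claim, first decrease $c$ so that the same estimate covers the low words. Group words of length $h^{o(1)}$ then have values $\Pi+o(1)$. Thus errors in their factors add, up to a constant factor.

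Write the value of each symbol $y$ as $\Pi+X_y$, and expand a group word as a power series in the $X_y$. A word in $\Gamma_{D+1}$ has no terms of degrees $1,\dots,D$ [11, Chapter 5]. If its length is $L'=h^{o(1)}$, the terms of higher degree have total norm at most $\sum_{k>D}(O(L'h^{-c}))^k$. We fix $D$ so that this is $o(\rho)$.

Suppose that no $f$ satisfies (4). Then the exponent vectors of the null words of length at most $L$ span $\mathbb R^S$. Choose $n=|S|$ such words $R_1,\dots,R_n$ so that the matrix $\Xi$ with their exponent vectors as rows has the largest absolute determinant. By Cramer's rule, every other such vector is a combination of these rows with coefficients in $[-1,1]$. Hence
$$\|\Xi f\|_\infty\ge\|f\|_\infty/(nL)\quad\text{for all }f,$$
and the entries of $\Xi^{-1}$ are at most $L^2$ in modulus.

Apply Lemma 5.5(ii) with $L^2$ in place of $L$. It gives a positive word $P$ that contains every symbol and is congruent to a product of factors $R_i^{\pm1}$. Both have length $h^{o(1)}$.

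Each $[R_i]$ is within $O(\rho)$ of $[\ell_i'][\ell_i]^{-1}$, for some low $\ell_i,\ell_i'$. Substitute these, and apply Lemma 5.5(i) with the $\ell_i,\ell_i'$ as symbols. We obtain concatenations $P_1,P_2$ of $h^{o(1)}$ low words such that
$$\|[P][P_2]-[P_1]\|\le h^{o(1)}\rho.$$
The routes $EPP_2E$ and $EP_1E$ therefore have matrices at distance $o(h^{-\theta})$. The first has level $x$, and the second has a lower level. This contradicts (1) and proves the claim.

**Part 3:** Given a list $g_1,\dots,g_n$ of $E$-words and a set $I\subseteq\{1,\dots,n\}$, let $g_I$ be the product of the $g_i$, $i\in I$, in decreasing order of index. Call the list *independent* if $g_{I'}^{-1}g_I$ is not null whenever $I\ne I'$.

We construct such a list in stages $j=1,\dots,J$. During stage $j$ we have $g_i=\Theta_j(w_i)$, where the $w_i$ are $F_j$-words of level $x$ and length at most $\Lambda$. The stage starts with $\Lambda=h^{4\epsilon}s_j$, and maintains $\Lambda\le h^{-\epsilon}t_j$. By Lemma 5.4, all the $[w_i]$ are then within $O(h^{-c})$ of $\Pi_{F_j}$, with a fixed $c$.

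*Starting the first stage.* Let $w_1$ be the separator power of $F_1xF_1$. Its length is at most $h^{4\epsilon}s_1<t_1$, so its rank is at least $r_1$. Lemma 5.1, applied with $\Pi_{F_1}$, shows that $w_1$ is an $F_1$-word. If $g_1$ or $g_1^{-1}$ were null, then two routes $Eg_1\ell E$ and $E\ell'E$ would violate (1). So this list of one word is independent.

*Starting a later stage.* Transfer each $w_i$ from $F_{j-1}$ to $F_j$. The new lengths are at most $4|F_j|+t_{j-1}\le h^{4\epsilon}s_j$, and the $g_i$ do not change.

*Extending the list.* Put
$$K=\lceil\exp\sqrt{\ln h}\,\rceil,\qquad\nu=\lfloor\log_2(K/\ln^2h)\rfloor.$$
While $K\Lambda\le h^{-\epsilon}t_j$, we shall append $\nu$ words and multiply $\Lambda$ by $K$. Since $2^\nu\le K$ and $\prod_jt_j/s_j\le H$, the list always has $O(\ln h)$ members.

Introduce a symbol $(i,b)$ for $\Theta_j(w_i^b)$, where $1\le i\le n$ and $0\le b\le K$. Since $K=h^{o(1)}$, these symbols satisfy the hypotheses of the claim. We first find null words among them.

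With $\Phi,\Psi$ from (2) for $\Theta_j$, define the holomorphic function
$$\varphi_i(z)=\Phi\exp(z\log[w_i])\Psi.$$
Then $\varphi_i(b)\approx[\Theta_j(w_i^b)]$ for $b=0,\dots,K$, and $\varphi_i-\Pi=o(1)$ on the disc $|z|\le h^{c/2}$.

Define $\partial\varphi(z)=\varphi(z+1)\varphi(z)^{-1}$, so that
$$\partial\varphi(z)-\Pi=(\varphi(z+1)-\varphi(z))\,\varphi(z)^{-1}.$$
By Cauchy's estimate, each application of $\partial$ multiplies the distance from $\Pi$ by $O(h^{-c/2})$, on a disc of half the radius. Hence there is a constant $m\ge2$ such that $\partial^m\varphi_i(b)-\Pi=o(\rho)$ for $0\le b\le K-m$.

The expression $\partial^m\varphi_i(b)$ corresponds to a group word of length $2^m$ in $(i,b),\dots,(i,b+m)$. This word is null, with $\ell=\ell'=\emptyset$. Its exponent sums are the coefficients of the $m$th forward difference $\Delta^m$. The symbol $(i,0)$ is also null, since it stands for a low word.

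Apply the claim with $L=K^{m+1}$. It gives a function $f$ satisfying (4), and therefore
$$|f(i,0)|\le1/L,\qquad|\Delta^mf(i,b)|\le1/L .$$
By Newton's formula, $f(i,\cdot)$ differs by at most $\binom Km/L\le1/K$ from a polynomial of degree less than $m$. This polynomial is bounded by 2 on $\{0,\dots,K\}$. Lagrange interpolation at $m$ nearly equally spaced integers shows that its derivative is $O(1/K)$ on $[0,K]$. Thus
$$f(i,b+1)-f(i,b)=O(1/K),\qquad f(i,1)=O(1/K).\tag{5}$$

Changing the sign of $f$ if necessary, we have $f(i^*,b^*)=1$ for some symbol. By (5), there are $b_1,\dots,b_\nu\in\{1,\dots,K\}$ with
$$f(i^*,b_l)=2^{-l}+O(1/K).$$
Append the words $w_{i^*}^{b_l}$ to the list.

To check independence, let $I\ne I'$. If these sets agree on the new indices, the new factors cancel in $g_{I'}^{-1}g_I$, and independence of the old list applies. Otherwise,
$$|f(g_{I'}^{-1}g_I)|\ge2^{-\nu}-O\!\left(\frac{\ln h}K\right)>\frac1L,$$
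so this word is not null, by (4).

Stage $j$ makes $\lfloor\log_K(h^{-5\epsilon}t_j/s_j)\rfloor$ extensions. Since $2^\nu=K^{1-o(1)}$ and $K=h^{o(1)}$, the final length $n$ of the list satisfies
$$2^n\ge h^{-o(1)}\prod_{j=1}^J\frac{h^{-5\epsilon}t_j}{s_j}\ge h^{-5q\epsilon-o(1)}\prod_{r=1}^q\frac{\tau_{r-1}(x)}{\tau_r(x-1)}.\tag{6}$$
The second inequality holds because each unusable rank contributes a factor less than 1.

**Part 4:** Consider the $E$-words $g_Iz$ with $z\in Z_1$. For $(I,z)\ne(I',z')$, we have
$$\|[g_{I'}^{-1}g_I][z]-[z']\|\ge\rho .$$
This follows from independence if $I\ne I'$, and from $Z_1$ being spread if $I=I'$. Since $[g_{I'}]^{-1}$ is bounded, the $2^n|Z_1|$ matrices $[g_Iz]$ are at mutual distance $\Omega(\rho)$. They lie in a space of bounded dimension, so a constant fraction of the words form a spread set $Z$. Now (6) gives (3), and Part 1 gives the length bound. □

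**Proof of Theorem 5.1:** Start with the separator power of the letter 1, and with the spread set consisting of this word alone. Its volume is at least $\rho^d$. Apply Lemma 5.6 for $x=2,\dots,N$. The ratios telescope:
$$\prod_{x=2}^N\prod_{r=1}^q\frac{\tau_{r-1}(x)}{\tau_r(x-1)}=H^{N-1}\prod_{r=1}^{q-1}\frac{\tau_r(N)}{\tau_r(1)}\ge H^{N-q}.$$
The final volume is $O(1)$. Comparing exponents of $h$, we obtain
$$(N-q)\bigl(1-(2N+1)\epsilon\bigr)\le d(\theta+\epsilon)+5qN\epsilon.$$
Now let $\epsilon\to0$. □

**Proof of Theorem 4.1(i):** Suppose that $T^*(N,h)\le h^{\theta_0}$ for infinitely many $h$. By Lemma 2.1, the hypothesis of Theorem 5.1 holds for every $\theta>\theta_0$. Hence $\theta_0\ge(N-q)/d$. □

**Proof of Corollary 4.1:** Partition the stochastic matrices in $\mathcal A$ into finitely many cells, say $\kappa$, each of diameter at most $h^{-\theta-1}/6$. Take $\kappa h$ links of each level $x$, and assign them the LCP $N+1-x$. Create one session for every nonempty sequence of at most $h$ distinct links, and give it the smallest LCP on its route as its rate. Let each capacity equal the resulting total flow.

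Every session then has a saturated link on which no session has a greater rate. So the allocation is max-min fair [1, Theorem 2.1]. The one-link sessions make the LCP vector unique.

Whatever matrices the links use, some $h$ links of each level $x$ have their matrices in a common cell. Choose $M_x$ in that cell. Each nonempty word $u$ of length at most $h$ is then realised by a session whose transition matrix is within $h^{-\theta}/6$ of $M_u$.

If every source had error less than $1/2$ with probability at least $2/3$, Lemma 2.1 would give $\|M_u-M_v\|\ge h^{-\theta}/3$ for all such words of different levels. For large $h$, this contradicts Theorem 5.1 applied with an exponent strictly between $\theta$ and $(N-q)/d$. □

## 6 Final Remarks

The convergence theorem of [1] assumes that sources are told the smallest LCP. We have shown that, on long routes, memoryless marking with a fixed field supplies this number only at a cost exponential in the number of rate values. Relative to the proposal of [1], allowing the bit to be cleared roughly halves the exponent, and two unrestricted bits divide it by about twelve.

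Three points concern the scope of the result.

1. Knowing the hop count changes little. If every route has exactly $h$ links, Theorem 4.1(i) holds with $N-q-1$ in place of $N-q$. Indeed, padding with the letter 1 gives (1) for words of equal length. Add to the definition of a null word the condition that the signed length of $R$, counted in links, equals $|\ell'|-|\ell|$. The null words of Part 3 satisfy this because $m\ge2$, and congruences preserve signed length. Require spread sets to be separated only among words of equal length, and apply Lemma 5.3 to each length. The proof is then unchanged, except that the final volume is $O(h)$.
2. For unrestricted marking with $q\ge3$, a gap of $\binom{q-1}2$ levels remains. In our construction it arises because, in class 1, two successive changes can imitate a third.
3. Apart from Proposition 3.1, the bounds are asymptotic in $h$ with $N$ and $q$ fixed. They do not cover links that correlate their marks across packets or use their position in the route.

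## Appendix

**Proof of Lemma 5.1:** Put $G=\Pi M\Pi$ and $Y=G-\Pi$, with the convention $G^0=Y^0=\Pi$. The matrix $G$ vanishes on $\ker\Pi$, so its $r$ eigenvalues near 1 are its eigenvalues on the range of $\Pi$. All eigenvalues of $Y$ are therefore small. By the Cayley–Hamilton theorem, $Y^q$ is small.

For $1\le n\le h$, the matrices $G^n\approx M^n$ are bounded, and
$$G^n=\Pi+nY+Y^2\sum_{l=0}^{n-2}(n-1-l)G^l.$$
Multiplying by $Y^{k-1}$ gives $\|Y^k\|=O(1/n+n\|Y^{k+1}\|)$ for $1\le k<q$. If $Y^{k+1}=O(h^{-c})$ with $c\le1$, the choice $n=\lceil h^{c/2}\rceil$ gives $Y^k=O(h^{-c/2})$. Descending to $k=1$ shows that $Y$ is small. □

**Proof of Lemma 5.2:** Let $Q=\lfloor h^{\epsilon/(q+2)^2}\rfloor$. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $M_u$, and put $a_i=-\ln|\lambda_i|\in[0,\infty]$. One of the $q+1$ intervals
$$\bigl(Q^{-(q+2)(s+1)},\,Q^{-(q+2)s}\bigr],\qquad s=0,\dots,q,$$
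contains no $a_i$. For this $s$, put $n_1=Q^{(q+2)s+1}$. Then each $i$ satisfies either $n_1a_i>Q$ or $n_1a_i\le Q^{-q-1}$.

By Dirichlet's simultaneous approximation theorem, there is an integer $1\le n_2\le Q^q$ for which every nonzero $\lambda_i^{n_1n_2}$ has argument within $2\pi/Q$ of zero. So each eigenvalue of $G=M_u^{n_1n_2}$ either has modulus at most $e^{-Q}$ or lies within $O(1/Q)$ of 1.

Let $\Pi$ be the spectral projector for the second group. It is a real polynomial in $G$ and fixes $\mathbf 1$. Its rank is at most the number of large eigenvalues of $M_u$. It is bounded, because Cramer's rule bounds the resolvent of $G$ on the circle $|z-1|=1/2$.

By Cayley–Hamilton,
$$G^q-\Pi G^q\Pi=(G(I-\Pi))^q=O(e^{-Q}).$$
Lemma 5.1 now shows that $G^q-\Pi$ is small. Take $n=qn_1n_2\le qQ^{q^2+3q+1}\le h^\epsilon$. □

**Proof of Lemma 5.3:** Let $G$ be the inverse of $\Phi\Psi$ in $\Pi_{F'}\mathcal A\Pi_{F'}$. The matrices $\Phi,\Psi,G$ are bounded, belong to $\mathcal A$ and fix $\mathbf 1$. Hence $X\mapsto\Phi X\Psi$ maps $\Pi_F\mathcal A_0\Pi_F$ onto $\Pi_{F'}\mathcal A_0\Pi_{F'}$, with the bounded right inverse $Y\mapsto\Psi GYG\Phi$. Its kernel has dimension $d_F-d_{F'}$.

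If $\|[\Theta(z)]-[\Theta(z')]\|<\rho$, then (2) shows that $[z]-[z']$ lies within $O(\rho)$ of a bounded part of this kernel. Since $Z$ is spread, each $z$ has $O(\rho^{d_{F'}-d_F})$ such neighbours $z'$. A greedy selection gives a spread set of size $\Omega(|Z|\rho^{d_F-d_{F'}})$. □

**Proof of Lemma 5.4:** The matrix $M_w$ has $r$ eigenvalues of the form $1+o(1)$, and its other eigenvalues are $o(1)$. Put $n=\lceil h^\epsilon\rceil-1$. The word $w^n$ is shorter than $\tau_{r-1}(x)$, so its matrix has at least $r$ large eigenvalues. Thus each eigenvalue $\lambda$ of $M_w$ near 1 satisfies $|\lambda|>2^{-1/n}$.

The theorem of Dmitriev and Dynkin [8] states that every eigenvalue of a $q\times q$ stochastic matrix satisfies
$$1-\operatorname{Re}\lambda\ge\sin(\pi/q)\,|1-\lambda|.$$
For $\lambda=1+o(1)$, this gives
$$1-|\lambda|^2=2(1-\operatorname{Re}\lambda)-|1-\lambda|^2\ge\sin(\pi/q)\,|1-\lambda|.$$
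Hence $|1-\lambda|=O(h^{-\epsilon})$, and Lemma 5.1 applies with $\Pi_F$. □

**Proof of Lemma 5.5:** In this proof, brackets denote commutators, with $[a,b]=a^{-1}b^{-1}ab$. "Polynomial" means at most $L^{C}$ for some $C$ depending only on $D$.

We use the following facts from [11, Chapter 5]. Under the substitution $y\mapsto1+X_y$, the term of degree $k$ identifies $\Gamma_k/\Gamma_{k+1}$ with the integer span of the left-normed Lie brackets of length $k$ in the $X_y$. Left-normed group commutators correspond to these brackets, and are multilinear modulo $\Gamma_{k+1}$. The quotient $\Gamma_k/\Gamma_{k+1}$ is central in $\Gamma_1/\Gamma_{k+1}$.

*Coordinates.* Let $g\in\Gamma_k$ have length $L'$. Then $g\equiv\prod_cc^{e_c}\pmod{\Gamma_{k+1}}$, where $c$ runs over the $n^k$ left-normed commutators of $k$ symbols and the $e_c$ are integers of size $O(L'^k)$. To see the bound, note that the coefficients of degree $k$ in the expansion of $g$ are at most $L'^k$ in modulus. Each multidegree involves at most $k$ symbols, so up to renaming only finitely many lattices occur.

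*Positive pairs.* For each such $c$ with $k\le D$, there are positive words $U_c,V_c$ of bounded length with $V_c^{-1}U_c\equiv c\pmod{\Gamma_{k+1}}$. For a symbol $y$, take $U_y=y$ and $V_y=\emptyset$. Given a pair $U,V$ for $c$, write $U=Vu$. Modulo $\Gamma_{k+2}$,
$$UyVVU\equiv VyV^3u^2[u,y][u,V]^3,\qquad VyUUV\equiv VyV^3u^2[u,V]^3.$$
So these two words form a pair for $[c,y]$.

*Proof of (i).* Let $g$ be the given word, and start with $P_1=P_2=\emptyset$. Suppose that $P_1^{-1}gP_2\in\Gamma_k$, with coordinates $e_c$. If $e_c>0$, append $U_c^{e_c}$ to $P_1$ and $V_c^{e_c}$ to $P_2$. If $e_c<0$, append $V_c^{|e_c|}$ to $P_1$ and $U_c^{|e_c|}$ to $P_2$. Then $P_1^{-1}gP_2\in\Gamma_{k+1}$. The lengths remain polynomial through the steps $k=1,\dots,D$.

*Proof of (ii).* Let $\Xi$ be the matrix whose rows are the exponent vectors. Start with the positive word $P$ consisting of all the symbols, followed by $L^{2D}$ copies of each $U_c$ and of each $V_c$, for all commutators $c$ of weight at most $D$. Let $R$ be the empty product.

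Suppose that $R^{-1}P\in\Gamma_k$, with coordinate vector $e$. The commutators $[R_{i_1},\dots,R_{i_k}]$ have the rows of $\Xi^{\otimes k}$ as coordinate vectors. Round $e(\Xi^{-1})^{\otimes k}$ to an integer vector $\xi$. Its entries are polynomial, and the integer vector $e'=e-\xi\,\Xi^{\otimes k}$ satisfies
$$\|e'\|_\infty\le n^kL^k\le L^{2D}.$$

Multiply $R$ on the right by these commutators, with exponents $\xi$. The coordinates of $R^{-1}P$ become $e'$. If $e'_c>0$, replace $e'_c$ of the copies of $U_c$ in $P$ by $V_c$. If $e'_c<0$, replace $|e'_c|$ of the copies of $V_c$ by $U_c$. Enough copies are available, since those of weight $k$ are altered only at this step.

By centrality, we now have $R^{-1}P\in\Gamma_{k+1}$. After $D$ steps, $P\equiv R\pmod{\Gamma_{D+1}}$. The word $P$ is still positive and contains every symbol, and all lengths are polynomial. □
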